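\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eins}{\boldsymbol{1}}
\DeclareMathOperator{\sign}{sign}

\title{Learning rates when the effective number of observations is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hang, Feng, Steinwart and Suykens showed that a regression function of smoothness $t$ can be learned essentially at the rate $\neff^{-2t/(2t+d)}$ from any stationary process that satisfies a Bernstein-type inequality with effective number of observations $\neff$. Their method is tuned with both $t$ and $\neff$. We ask whether this knowledge is necessary. For $\neff=n^a$ we determine, up to a constant factor, which worst-case risks a single method can achieve as a function of $(t,a)$. In particular, the optimal rates are simultaneously attainable on a set of pairs $(t,a)$ if and only if this set is totally ordered. Thus either quantity may be unknown, but not both. The obstruction disappears when a single $\alpha$-mixing coefficient, at lag $n/3$, is small. Comparing the two ends of the sample then yields an empirical effective number of observations that can be used in place of $\neff$. Without mixing, there is still one method that attains the rate for every fixed process with $\neff=n^a$, up to an arbitrarily small loss in the exponent. This loss cannot be replaced by any prescribed factor $n^{o(1)}$.
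\end{abstract}

\section{Introduction and Motivation}

This paper is concerned with the choice of tuning parameters when a regression function is learned from dependent observations. A convenient way to quantify the effect of dependence is to replace the sample size $n$ in Bernstein's inequality by a smaller number $\neff$. Such inequalities are known, for instance, under geometric $\alpha$-mixing \cite{MoMa96} and under sufficiently fast $\phi$-mixing \cite{Samson00}. Hang, Feng, Steinwart and Suykens \cite{HFSS16} took the inequality itself as the only hypothesis on the dependence and derived an oracle inequality from it. For least squares support vector machines (LS-SVMs) with Gaussian kernels, and a regression function of smoothness $t$ in $d$ variables, they obtained the rate $\neff^{-2t/(2t+d)+\xi}$ for every $\xi>0$. The regularization parameter and the kernel width that give this rate are
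\begin{align}\label{tuning}
\lambda_n=\neff^{-1}\qquad\text{and}\qquad\sigma_n=\neff^{-1/(2t+d)}.
\end{align}
In practice neither $t$ nor $\neff$ is known. Can the same rate be reached without them?

For i.i.d.~observations the smoothness need not be known: one may use a validation set \cite{EbSt13} or Lepski's method \cite{Lepski90}. Adaptive procedures also exist when the dependence is weak enough to leave the i.i.d.~rates essentially intact. For example, \cite{BaCoVi01} treats $\beta$-mixing regression, \cite{Lerasle11} calibrates penalties for density estimation by block resampling, and \cite{BeFePa26} considers regression under exponential $\alpha$-mixing. Long memory has been studied in structured error models, either with errors independent of a random design \cite{Efromovich99,Yang01} or with errors governed by a memory exponent \cite{HaLaPo95,CaDeMi26}. On the negative side, cross-validation with a fixed design is known to mistake correlated errors for signal \cite{OpWaYa01}, and for ill-posed problems no rule that ignores the noise level converges in the worst case \cite{Bakushinskii84}. To our knowledge, the price of not knowing $\neff$ in the framework of \cite{HFSS16} has not been determined.

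Our first contribution is to determine this price up to a constant factor. Write $\neff=n^a$. We show that a method which has to serve both $(t,a)$ and $(t',a')$ is, on one of the two classes, no better than the optimal rate for the mixed pair $(t,a')$. Conversely, every risk profile that respects these pairwise constraints is achievable. That a union of two classes can be harder than either of them is familiar from the estimation of linear functionals \cite{CaLo04}. Here the cause is a slowly changing random perturbation of the regression function, which the Bernstein-type inequality permits and which a sample cannot distinguish from signal.

Our second contribution is an oracle inequality in which $\neff$ is replaced by a statistic. Estimating a noise level from independent repetitions is a known idea, see e.g.~\cite{HaJaPo20}. We show that two blocks with a small $\alpha$-mixing coefficient suffice, although such blocks cannot in general be coupled to independent ones. The resulting method attains the rate $\neff^{-2t/(2t+d)}$ up to logarithms under $\alpha$-mixing at any speed. For $\neff=n^a$ it attains the rate exactly if the coefficients are $o(1/\ln n)$. Finally, we show that the lower bound is largely a matter of uniformity: if constants may depend on the process, then one method attains all exponents at once.

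Section \ref{sec:primer} fixes the learning problem. Section \ref{sec:bernstein} recalls the Bernstein-type inequality, verifies it for the processes used in our lower bounds, and defines the empirical effective number of observations. The main results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:appl}. Section \ref{sec:concl} concludes, and the Appendix contains the proofs of the theorems.

\section{A Primer in Adaptive Learning}\label{sec:primer}

Let $X:=[0,1]^d$ and $Y:=[-1,1]$. Let $\mathcal Z=(Z_i)_{i\ge1}$, $Z_i=(X_i,Y_i)$, be a stationary $X\times Y$-valued process on $(\Omega,\mathcal A,\mu)$ with marginal distribution $P$. We write $D_n$ for the first $n$ observations and also for their empirical measure. A learning method assigns to $D_n$, measurably, a square integrable function $f_{D_n}$. We use the least squares loss $L$, so the excess risk is
\[
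\Ex(f):=\|f-f^*\|_{L_2(P_X)}^2,\qquad f^*(x):=\E_P(Y|x).
\]
The symbol $\|\cdot\|_2$ always refers to the Lebesgue measure. As in \cite[Example 3]{HFSS16}, we assume that the two norms are equivalent.

\begin{assumption}\label{ass:design}
The distribution $P_X$ has a Lebesgue density with values in $[1/\kappa,\kappa]$, where $\kappa\ge1$.
\end{assumption}

Fix an integer $q\ge1$. For $t\in(0,q]$ write $t=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$, and define the H\"older norm
\[
\|f\|_{C^t}:=\max_{|\nu|\le k}\|\partial^\nu f\|_\infty+\max_{|\nu|=k}\sup_{x\ne x'}\frac{|\partial^\nu f(x)-\partial^\nu f(x')|}{|x-x'|^s}.
\]
At level $j\ge0$ we partition $X$ into $N_j:=2^{jd}$ dyadic cubes. Let $\mathcal F_j$ be the set of all $f$ with $\|f\|_\infty\le1$ that are polynomials of degree at most $q$ on each cube. These sets are convex, compact and increasing in $j$. Let $f_{D_n,j}$ be an empirical risk minimizer over $\mathcal F_j$. If a piecewise Taylor polynomial approximates $f^*$ uniformly within $\eta$, then dividing it by $1+\eta$ gives an element of $\mathcal F_j$ with error at most $2\eta$. Hence, for a constant $K$ depending only on $d$ and $q$,
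\begin{align}\label{approx}
A_j:=\min_{f\in\mathcal F_j}\Ex(f)\le K\|f^*\|_{C^t}^2\,4^{-jt}.
\end{align}

All our methods choose among candidates by the following variant of Lepski's rule \cite{Lepski90}, compare also \cite{GoNe97}.

\begin{definition}[\bf Selection Rule]\label{def:select}
Given an ordered finite list of functions $g_i$ with radii $r_i>0$, take the longest initial segment in which $\|g_i-g_k\|_2\le r_i+r_k$ holds for all $i,k$. From this segment select the first function with the smallest radius. An entry is called correct if $\|g_i-f^*\|_2\le r_i$.
\end{definition}

Suppose that all entries up to and including the $i$th are correct. Then they belong to the segment, so the selected function $g$ has radius at most $r_i$ and distance at most $2r_i$ from $g_i$. Therefore
\begin{align}\label{select}
\|g-f^*\|_2\le3r_i.
\end{align}

\section{The Generalized Bernstein-type Inequality and Hidden Drifts}\label{sec:bernstein}

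\subsection{The Inequality}

The following is Assumption 2 of \cite{HFSS16}, with constants that do not depend on $h$.

\begin{assumption}\label{ass:bernstein}
There are numbers $\neff=\neff(n)\in[1,n]$ such that, for all $n\ge1$, all $\varepsilon>0$, and all measurable $h$ with $\E_Ph=0$, $\E_Ph^2\le\sigma^2$ and $\|h\|_\infty\le B$,
\begin{align}\label{bernstein}
\mu\bigl(\E_{D_n}h\ge\varepsilon\bigr)\le C\exp\Bigl(-\frac{\varepsilon^2\neff}{c_\sigma\sigma^2+c_B\varepsilon B}\Bigr).
\end{align}
\end{assumption}

A threshold $n\ge n_0$ common to all $h$ can be absorbed into $C$. The $\mathcal C$-mixing examples of \cite{HFSS16}, where $n_0$ depends on a semi-norm of $h$, are not covered.

We fix $C\ge1$, $c_\sigma\ge8$ and $c_B\ge2$. The letter $K$ denotes constants that depend only on these three numbers and on $d,q,\kappa$, and that may change from line to line. For $(t,a)\in(0,q]\times(0,1]$, let $\mathcal P(t,a)$ be the class of stationary processes that satisfy Assumptions \ref{ass:design} and \ref{ass:bernstein} with $\neff(n)=n^a$ for all $n$, and for which $\|f^*\|_{C^t}\le1$. The rate $\neff^{-2t/(2t+d)}$ then equals $n^{-\rho(t,a)}$, where
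\[
\rho(t,a):=\frac{2ta}{2t+d}.
\]

\subsection{Instantiation to Processes with Hidden Drifts}

Fix a smooth function $\psi$ supported in the open unit cube with $0\le\psi\le1$ and $\|\psi\|_2\ge1/2$. Let $\psi_I$ be its translate and dilate fitted to the dyadic cube $I$. For signs $\omega\in\{-1,1\}^{N_j}$ put $g_\omega:=\sum_I\omega_I\psi_I$, the sum being over the cubes of level $j$. Derivatives of $g_\omega$ of order $k\le q+1$ are bounded by $K2^{jk}$. So there is a constant $K_0\ge4$ with
\begin{align}\label{bumps}
\|g_\omega\|_\infty\le1,\qquad\|g_\omega\|_2\ge1/2,\qquad\|g_\omega\|_{C^t}\le K_02^{jt}\quad\text{for all }t\in(0,q].
\end{align}

\begin{definition}[\bf Drift]
Let $j\ge0$ and $T\ge2$ be integers and $\delta>0$. Cut $\mathbb Z$ into intervals by a stationary renewal process whose gaps are uniform on $\{T-1,T\}$. Give each interval an independent uniform $\omega\in\{-1,1\}^{N_j}$, and put $G_i:=\delta g_\omega$ for all $i$ in that interval. We call $(G_i)$ a drift with parameters $(j,\delta,T)$.
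\end{definition}

Let $\mathcal G$ be a finite or countable family of independent drifts $G^k$ with parameters $(j_k,\delta_k,T_k)$, and let $\|f\|_\infty+\sum_k\delta_k\le1/4$. Take $X_i$ uniform on $X$ and $W_i$ uniform on $[-1,1]$, independent of each other and of the drifts, and set
\begin{align}\label{process}
Y_i:=\sign\bigl(f(X_i)+G_i(X_i)-W_i\bigr),\qquad G_i:=\sum_kG_i^k.
\end{align}
This defines a stationary process $\mathcal Z(f,\mathcal G)$. Its regression function is $f$, because the drifts are centered. For $\mathcal G=\emptyset$ it is i.i.d.

\begin{proposition}\label{prop:drift}
The process $\mathcal Z(f,\mathcal G)$ satisfies \eqref{bernstein} with $C=1$, $c_\sigma=8$, $c_B=2$ and
\[
\neff(n)=\min\{n,1/v(n)\},\qquad v(n):=\sum_k\frac{\delta_k^2}{N_{j_k}}\min\Bigl\{1,\frac{T_k}n\Bigr\}.
\]
In particular, if $a\in(0,1]$ and $\sum_k\delta_k^2T_k^a/N_{j_k}\le1$, then $\neff(n)\ge n^a$ for all $n$.
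\end{proposition}

\begin{proof}
For $y=\pm1$ write $h(x,y)=h_0(x)+yh_1(x)$. With respect to the uniform distribution on $X\times\{-1,1\}$, the measure $P$ has density $1+yf(x)\ge3/4$. Thus $\|h_1\|_2^2\le4\sigma^2/3$. Given the drifts, the $Z_i$ are independent with densities $1+y(f+G_i)\le\frac43(1+yf)$. So $h(Z_i)$ has conditional mean $\langle h_1,G_i\rangle$ and conditional second moment at most $4\sigma^2/3$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get, for $0\le\lambda\le1/B$,
\[
\E\exp\Bigl(\lambda\sum_{i\le n}h(Z_i)\Bigr)\le\exp\bigl(\tfrac43n\lambda^2\sigma^2\bigr)\,\E\exp\Bigl(\lambda\sum_{i\le n}\langle h_1,G_i\rangle\Bigr).
\]
Given the renewal times, the last sum is a Rademacher sum. The $k$th drift cuts $\{1,\dots,n\}$ into pieces whose squared lengths add up to at most $n\min\{n,T_k\}$, and $\sum_I\langle h_1,\psi_I\rangle^2\le\|h_1\|_2^2/N_{j_k}$ at level $j_k$. Hence the squared coefficients add up to at most $n^2v(n)\|h_1\|_2^2$. By Hoeffding's lemma the right-hand side is at most
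\[
\exp\bigl(\lambda^2\sigma^2(\tfrac43n+\tfrac23n^2v(n))\bigr)\le\exp\bigl(2\lambda^2\sigma^2n^2/\neff\bigr).
\]
Markov's inequality with $\lambda=\varepsilon\neff/(n(4\sigma^2+\varepsilon B))$ gives \eqref{bernstein}. The last assertion follows from $\min\{1,x\}\le x^a$.
\end{proof}

\subsection{From Observations to an Empirical Effective Number}\label{sec:nhat}

Differences of losses of functions in $\mathcal F_j$ lie in the space $V_j$ of all $h(x,y)=h_0(x)+yh_1(x)$, where $h_0$ and $h_1$ are polynomials of degree at most $2q$ on each cube of level $j$. We give $V_j$ the Euclidean norm $\|h\|_V^2:=\|h_0\|_2^2+\|h_1\|_2^2$.

Let $n\ge6$ and $\ell:=\lfloor n/3\rfloor$. Put $D':=(Z_1,\dots,Z_\ell)$ and $D'':=(Z_{2\ell+1},\dots,Z_{3\ell})$, and let $J$ be the first level with $N_J\ge n$. For an integer $p\ge1$, divide $\{0,\dots,J\}$ into $\lceil(J+1)/p\rceil$ fixed groups $\Gamma$ of at most $p$ levels each.

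\begin{definition}
The empirical effective number of observations $\hat n$ is given by
\[
\frac1{\hat n}:=\frac1n+\max_\Gamma\sum_{j\in\Gamma}\frac1{N_j}\sup_{h\in V_j,\ \|h\|_V\le1}\bigl(\E_{D'}h-\E_{D''}h\bigr)^2.
\]
\end{definition}

Each supremum is a sum of squares over an orthonormal basis, so $\hat n$ is explicit. It measures how much the two ends of the sample disagree per degree of freedom. The two cases of interest are $p=1$ and $p=J+1$.

\section{Sharp Bounds for Adaptation}\label{sec:main}

For a learning method, let $\mathcal W_n(t,a):=\sup_{\mathcal Z\in\mathcal P(t,a)}\E\,\Ex(f_{D_n})$ be its worst-case risk. Our first theorem describes which bounds on the function $\mathcal W_n$ can be achieved.

\begin{thm}\label{thm:profile}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] For every learning method, $t\in(0,q]$ and $a'\in(0,1]$, there is a process with
\[
\mu\bigl(\Ex(f_{D_n})\ge K^{-1}n^{-\rho(t,a')}\bigr)\ge2/5
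\]
that either is i.i.d.~and belongs to $\mathcal P(t,1)$, or has $f^*=0$ and belongs to $\mathcal P(q,a')$. Consequently, for all pairs $(t,a)$ and $(t',a')$,
\[
\max\{\mathcal W_n(t,a),\mathcal W_n(t',a')\}\ge K^{-1}n^{-\rho(t,a')}.
\]
\item[(ii)] Let $\Lambda\subset(0,q]\times(0,1]$, and let $r:\Lambda\to(0,1]$ satisfy
\begin{align}\label{condition}
\max\{r(t,a),r(t',a')\}\ge n^{-\rho(t,a')}\qquad\text{for all }(t,a),(t',a')\in\Lambda.
\end{align}
Then there is a learning method with $\mathcal W_n(t,a)\le Kr(t,a)$ for all $(t,a)\in\Lambda$.
\end{enumerate}
\end{thm}

Taking both pairs equal shows that $n^{-\rho(t,a)}$ is the minimax rate on $\mathcal P(t,a)$. The dependent process in (i) has a single drift with $T=5n$. It is thus a hidden Markov process with finitely many hidden states and i.i.d.~uniform inputs, but it does not mix within the sample. The next theorem shows that this last feature is essential. Recall that $\alpha(\mathcal Z,\ell)$ is the supremum of $|\mu(S\cap S')-\mu(S)\mu(S')|$ over all $i$, all $S\in\sigma(Z_1,\dots,Z_i)$ and all $S'\in\sigma(Z_{i+\ell},Z_{i+\ell+1},\dots)$.

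\begin{thm}\label{thm:mixing}
In the notation of Section \ref{sec:nhat}, let $f_{D_n}$ be selected from the list
\[
\bigl(f_{D',j},\ 12\kappa\sqrt{N_j/\hat n}\,\bigr),\qquad j=J,J-1,\dots,0.
\]
Let $\mathcal Z$ satisfy Assumptions \ref{ass:design} and \ref{ass:bernstein}, and put $m:=\neff(\ell)$. Then $\E(1/\hat n)\le Kp/m$. Moreover, for all $\tau\ge1$,
\begin{align}\label{oracle}
\Ex(f_{D_n})\le K\min_{j\ge0}\Bigl(A_j+\frac{N_j}{\hat n}\Bigr)+\frac{K\tau\ln^2n}m
\end{align}
holds with probability at least $1-1/\tau-32\lceil(J+1)/p\rceil\,\alpha(\mathcal Z,\ell)$.
\end{thm}

This method uses only $d$, $q$, $\kappa$ and $p$. It needs no information on the smoothness, on $\neff$, on the constants in \eqref{bernstein}, or on the mixing coefficients. The sequence $\neff$ may be arbitrary.

The hard process in Theorem \ref{thm:profile} changes with $n$. One may therefore ask what happens for a fixed process, with constants that are allowed to depend on it.

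\begin{thm}\label{thm:individual}
Let $g^1,g^2,\dots$ be learning methods. There is a learning method with the following property. Whenever $\mathcal Z$ satisfies Assumptions \ref{ass:design} and \ref{ass:bernstein} with arbitrary constants, $\neff=n^a$ and $\|f^*\|_{C^t}<\infty$ for some $(t,a)\in(0,q]\times(0,1]$, then almost surely, for all $k$ and all rational $\theta>0$,
\[
\Ex(g^k_{D_n})=O(n^{-\theta})\quad\text{implies}\quad\Ex(f_{D_n})=O(n^{-\theta}).
\]
In particular, one method satisfies, for all such processes, almost surely
\begin{align}\label{individual}
\Ex(f_{D_n})=O\bigl(n^{-\rho(t,a)+\xi}\bigr)\qquad\text{for every }\xi>0.
\end{align}
\end{thm}

The method judges each tuning rule by the errors it made at all smaller sample sizes, which become visible in hindsight. It is an identification by enumeration in the sense of Gold \cite{Gold67}, and a related idea is used to select among convergence acceleration schemes in \cite{Delahaye81}. Our last theorem shows that neither the loss $\xi$ nor the restriction on the form of $\neff$ can be dropped.

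\begin{thm}\label{thm:sharp}
Let a learning method be given.
\begin{enumerate}
\item[(i)] For every sequence $\xi_n\to0$ there are a pair $(t,a)$ and a process in $\mathcal P(t,a)$ such that $\mu\bigl(\Ex(f_{D_n})\ge n^{-\rho(t,a)+\xi_n}\bigr)\ge1/3$ for infinitely many $n$.
\item[(ii)] There are $\xi>0$, $t\in(0,q]$ and a process satisfying Assumptions \ref{ass:design} and \ref{ass:bernstein} with $\|f^*\|_{C^t}<\infty$ such that $\mu\bigl(\Ex(f_{D_n})\ge n^\xi\neff^{-2t/(2t+d)}\bigr)\ge1/3$ for infinitely many $n$. Here $\neff\ge\sqrt n$, and both $\neff$ and $n/\neff$ are nondecreasing.
\end{enumerate}
\end{thm}

\section{Applications to Statistical Learning}\label{sec:appl}

We begin with the sets of parameters on which adaptation costs nothing.

\begin{example}[Totally Ordered Sets]
Suppose that any two elements of $\Lambda$ are comparable in the coordinatewise order. Then $(t,a')$ dominates the smaller of $(t,a)$ and $(t',a')$, so $r=n^{-\rho}$ satisfies \eqref{condition}. Hence one method is minimax optimal on all of $\Lambda$, without logarithmic factors. This includes the cases where only $t$ or only $\neff$ is known.

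Otherwise $\Lambda$ contains two pairs with $t<t'$ and $a>a'$. Then $\rho(t,a')$ is smaller than both $\rho(t,a)$ and $\rho(t',a')$, and every method loses a power of $n$. For instance, if $d=1$ and $q\ge2$, then $\mathcal P(1/2,1)$ and $\mathcal P(2,5/8)$ both have minimax rate $n^{-1/2}$, while their union has minimax rate $n^{-5/16}$.
\end{example}

The next example concerns validation and all other tuning rules designed for independent data.

\begin{example}[Methods Optimal for I.I.D.~Data]\label{ex:iid}
Suppose that a method has worst-case risk $n^{-\rho(t,1)+o(1)}$ over the i.i.d.~processes in $\mathcal P(t,1)$, and let $a'<1$. For large $n$ the first alternative in Theorem \ref{thm:profile}(i) is excluded. So the method has risk at least $K^{-1}n^{-\rho(t,a')}$ on a process with $\neff=n^{a'}$ and $f^*=0$. If the method adapts to all $t\in(0,q]$ for i.i.d.~data, we may let $t\to0$. It then has no polynomial worst-case rate on any class with $a'<1$, even for the zero regression function.
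\end{example}

We now turn to mixing processes.

\begin{example}[Arbitrarily Slow $\alpha$-Mixing]
Let $\|f^*\|_{C^t}\le1$. By \eqref{approx} and Markov's inequality for $1/\hat n$, the method of Theorem \ref{thm:mixing} satisfies
\[
\Ex(f_{D_n})\le K\Bigl(\frac{\tau p}m\Bigr)^{\frac{2t}{2t+d}}+\frac{K\tau\ln^2n}m
\]
with probability at least $1-2/\tau-32\lceil(J+1)/p\rceil\alpha(\mathcal Z,\ell)$. Consider the processes in $\mathcal P(t,a)$ with $\alpha(\mathcal Z,\ell)\le\bar\alpha_\ell$ for all $\ell$. If $\bar\alpha_\ell\to0$, then $p=J+1$ gives the rate $(\ln n/\neff)^{2t/(2t+d)}$ in probability, uniformly over this class. If $\bar\alpha_\ell\ln\ell\to0$, then $p=1$ gives the rate $\neff^{-2t/(2t+d)}$. Both statements hold for all $(t,a)$ at once. In particular, the rate that \cite[Section 5]{HFSS16} derives for geometrically $\alpha$-mixing processes is attained in our setting with $\xi=0$, and without knowledge of $t$ or of the mixing exponent.
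\end{example}

A failure probability of the order of the mixing coefficient is unavoidable. Indeed, take the process of Example \ref{ex:iid} with probability $\eta$, and the i.i.d.~process with the same marginal otherwise. This mixture lies in $\mathcal P(q,a')$. It is within $\eta$ of an i.i.d.~process in total variation, so $\alpha(\mathcal Z,1)\le3\eta$. Yet the error $K^{-1}n^{-\rho(t,a')}$ occurs with probability at least $2\eta/5$.

\begin{example}[Gaussian Kernels]
Apply Theorem \ref{thm:individual} to the clipped LS-SVMs with parameters \eqref{tuning}, where $t\ge1$ and the exponent $a$ in $\neff=n^a$ run through the rationals. Assume in addition the hypotheses of \cite[Example 4]{HFSS16}, after scaling $X$ into the unit ball. The bound given there, with confidence parameter $2\ln n$, yields almost sure rates by the Borel--Cantelli lemma. Hence a data-driven choice of $\lambda_n$ and $\sigma_n$ achieves \eqref{individual} for each such process.
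\end{example}

\section{Conclusions}\label{sec:concl}

The generalized Bernstein-type inequality determines the optimal learning rate, but it does not allow a method to find the right parameters uniformly. The cost of not knowing $(t,\neff)$ is described by the pairwise condition \eqref{condition}. The polynomial cost disappears if the two ends of the sample are nearly independent in the sense of $\alpha$-mixing, or if one gives up uniformity over the process. We have treated only the least squares loss and design densities bounded above and below. We also leave open how much of the logarithmic factor is needed when the $\alpha$-mixing coefficients are not $o(1/\ln n)$.

\appendix
\section*{Appendix}

The upper bounds combine \eqref{select} with an estimate for $f_{D_n,j}$ in terms of a Euclidean noise vector. The lower bounds use a perturbation that can be declared either signal or drift after the method has been fixed. We first prove these two facts.

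\subsection*{Two Auxiliary Lemmas}

Let $b:=\dim V_0$. Rescaling an orthonormal basis of $V_0$ to each cube gives an orthonormal basis $(\sqrt{N_j}\,h_{I,\nu})$ of $V_j$, where $I$ runs over the cubes of level $j$, $\nu\le b$, and $|h_{I,\nu}(x,y)|\le K\eins_I(x)$. For $h\in V_j$ we have
\begin{align}\label{norms}
\E_Ph^2\le2\kappa\|h\|_V^2,\qquad\|h\|_\infty^2\le KN_j\|h\|_V^2.
\end{align}
Define the noise vector $\zeta_j\in V_j$ of $D_n$ by $\langle\zeta_j,h\rangle=\E_{D_n}h-\E_Ph$ for $h\in V_j$.

\begin{lemma}\label{lem:erm}
Under Assumption \ref{ass:design} we always have
\begin{align}\label{deterministic}
\|f_{D_n,j}-f^*\|_2\le\sqrt{\kappa A_j}+3\kappa\|\zeta_j\|_V.
\end{align}
If also Assumption \ref{ass:bernstein} holds and $N_j\le2^d\neff\varepsilon^2$, then with probability at least $1-C\exp(-\neff\varepsilon^2)$ both
\begin{gather}
\langle\zeta_j,h\rangle\le K\max\{\varepsilon\|h\|_V,\ \varepsilon^2\|h\|_\infty\}\quad\text{for all }h\in V_j,\label{net}\\
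\|f_{D_n,j}-f^*\|_2\le\sqrt{\kappa A_j}+K\varepsilon.\label{tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $f_j$ be the $L_2(P_X)$-projection of $f^*$ onto $\mathcal F_j$, so that $\|f_j-f^*\|_2\le\sqrt{\kappa A_j}$. Put $\hat f:=f_{D_n,j}$, $s:=\|\hat f-f_j\|_2$ and
\[
\hat h:=L\circ f_j-L\circ\hat f=f_j^2-\hat f^2-2y(f_j-\hat f)\in V_j.
\]
Then $\|\hat h\|_V\le3s$, $\|\hat h\|_\infty\le4$ and $\E_{D_n}\hat h\ge0$. Since $\mathcal F_j$ is convex, $-\E_P\hat h\ge\|\hat f-f_j\|_{L_2(P_X)}^2\ge s^2/\kappa$. Hence
\begin{align}\label{basic}
s^2\le\kappa\langle\zeta_j,\hat h\rangle,
\end{align}
and the Cauchy--Schwarz inequality gives \eqref{deterministic}.

The set $U:=\{h\in V_j:\|h\|_V\le\varepsilon,\ \|h\|_\infty\le1\}$ is a symmetric convex body of dimension $bN_j$. By the volume argument there is $U_0\subset U$ with $|U_0|\le5^{bN_j}$ and $U\subset U_0+U/2$. Thus $\sup_U\langle\zeta_j,\cdot\rangle\le2\max_{U_0}\langle\zeta_j,\cdot\rangle$. By \eqref{bernstein} and \eqref{norms}, this maximum exceeds $x\varepsilon^2$ with probability at most
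\[
C\exp\Bigl(\Bigl(2^db\ln5-\frac{x^2}{2\kappa c_\sigma+2c_Bx}\Bigr)\neff\varepsilon^2\Bigr).
\]
Choosing for $x$ a large constant and using homogeneity, we obtain \eqref{net}. On this event \eqref{basic} gives $s^2\le K\max\{\varepsilon s,\varepsilon^2\}$, and \eqref{tail} follows.
\end{proof}

\begin{lemma}\label{lem:choice}
Let a learning method, $n\ge1$, $j\ge0$ and $\delta>0$ be given, together with a process $\mathcal Z(f,\mathcal G)$ such that $\|f\|_\infty+\sum_k\delta_k+\delta\le1/4$. Then
\[
\mu\bigl(\|f_{D_n}-f^*\|_2\ge\delta/4\bigr)\ge2/5
\]
holds for at least one of the following processes:
\begin{enumerate}
\item[(S)] $\mathcal Z(f+\delta g_\omega,\mathcal G)$ for some $\omega\in\{-1,1\}^{N_j}$;
\item[(D)] $\mathcal Z(f,\mathcal G\cup\{G\})$, where $G$ is a new drift with parameters $(j,\delta,5n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly and then $D_n$ from $\mathcal Z(f+\delta g_\omega,\mathcal G)$. By \eqref{bumps}, the function $f_{D_n}$ has distance at least $\delta/4$ from $f+\delta g_\omega$ or from $f$. One of these two events has probability at least $1/2$. If it is the first, some fixed $\omega$ gives (S).

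Otherwise consider (D). The probability that a new interval of $G$ starts at one of the times $2,\dots,n$ is at most $(n-1)/(5n-1/2)\le1/5$. Conditionally on the complement, $D_n$ has exactly the mixture distribution above. Since now $f^*=f$, the probability in question is at least $\frac45\cdot\frac12$.
\end{proof}

We shall use the following parameters. Let $j(t,a,n)$ be the smallest integer $j$ with $2^{j(2t+d)}\ge(5n)^a$, and let $\delta=\delta(t,a,n):=K_0^{-1}2^{-jt}\le1/4$. By \eqref{bumps} and the minimality of $j$, for all $0<\tilde t\le t$ and $0<\tilde a\le a$,
\begin{align}\label{parameters}
\|\delta g_\omega\|_{C^{\tilde t}}\le1,\qquad\frac{\delta^2(5n)^{\tilde a}}{N_j}\le1,\qquad K^{-1}n^{-\rho(t,a)}\le\delta^2\le n^{-\rho(t,a)}.
\end{align}

\subsection*{Proof of Theorem \ref{thm:profile} in Section \ref{sec:main}}

\begin{proof}
\textbf{The Lower Bound.}
Apply Lemma \ref{lem:choice} with $f=0$, $\mathcal G=\emptyset$, $j=j(t,a',n)$ and $\delta=\delta(t,a',n)$, and use \eqref{parameters} and Proposition \ref{prop:drift}. In case (S) the process is i.i.d.~and lies in $\mathcal P(t,a)$ for every $a$. In case (D) it has $f^*=0$ and lies in $\mathcal P(t',a')$ for every $t'$. Since the inputs are uniform, $\Ex(f_{D_n})\ge\delta^2/16$ with probability at least $2/5$. This proves (i).

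\textbf{Construction of the List.}
For $i\ge0$ let $\Lambda_i:=\{(t,a)\in\Lambda:r(t,a)\le4^{-i}\}$. Condition \eqref{condition} for equal pairs gives $r(t,a)\ge n^{-a}$, so only finitely many of these decreasing sets are nonempty. For each nonempty $\Lambda_i$ with $i\ge1$, let $t_i$ and $a_i$ be the infima of the two coordinates over $\Lambda_i$. By \eqref{condition} and continuity, $4^{-i}\ge n^{-\rho(t_i,a_i)}$. Hence $t_i>0$ and $n^{a_i}4^{-i}\ge2^{id/t_i}$. The level $j_i:=\lceil i/t_i\rceil$ therefore satisfies
\[
4^{-j_it_i}\le4^{-i},\qquad N_{j_i}\le2^dn^{a_i}4^{-i}.
\]
By \eqref{approx} and \eqref{tail} with $\varepsilon=2^{-i}$, there is a constant $K_1\ge1$ such that
\begin{align}\label{entry}
\mu\bigl(\|f_{D_n,j_i}-f^*\|_2>K_12^{-i}\bigr)\le C\exp(-n^a4^{-i})
\end{align}
whenever $(t,a)\in\Lambda_i$ and $\mathcal Z\in\mathcal P(t,a)$. We select from the list with zeroth entry $(0,K_1)$, which is always correct, followed by $(f_{D_n,j_i},K_12^{-i})$ for $i=1,2,\dots$

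\textbf{Estimating the Risk.}
Let $(t,a)\in\Lambda$, and let $k$ be the largest index with $(t,a)\in\Lambda_k$. Then $4^{-k}<4r(t,a)$ and $n^a\ge4^k$. If the entries $0,\dots,k$ are all correct, the error is at most $3K_12^{-k}$ by \eqref{select}. If $i\le k$ is the first incorrect entry, the error is at most $6K_12^{-i}$. Thus \eqref{entry} yields
\[
\E\,\Ex(f_{D_n})\le K4^{-k}\Bigl(1+\sum_{i=1}^k4^{k-i}\exp(-4^{k-i})\Bigr)\le Kr(t,a).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:mixing} in Section \ref{sec:main}}

The main point is that large noise vectors of $D'$ and $D''$ are unlikely to point in the same direction. Their difference, which is observable, then bounds their length. We need the following covariance inequality, which goes back to Dehling and Philipp \cite{DePh82}. If $U$ and $U'$ take values in the unit ball of a finite-dimensional Euclidean space and the $\alpha$-mixing coefficient between them is at most $\alpha$, then
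\begin{align}\label{covariance}
\bigl|\E\langle U,U'\rangle-\langle\E U,\E U'\rangle\bigr|\le8\alpha.
\end{align}
For scalars this is the classical bound, with constant $4$. For finitely-valued vectors it follows by applying Grothendieck's inequality, whose real constant is less than $2$ (see \cite{Pisier12}), to the matrix $\mu(U=u,U'=u')-\mu(U=u)\mu(U'=u')$. The general case follows by uniform approximation.

\begin{lemma}\label{lem:blocks}
Let $(\zeta'_j)_{j\in\Gamma}$ and $(\zeta''_j)_{j\in\Gamma}$ be finite families of random vectors $\zeta'_j,\zeta''_j\in V_j$, with $\alpha$-mixing coefficient at most $\alpha$ between the two families. Assume that $\E\langle h,\zeta''_j\rangle^2\le w$ for all $j\in\Gamma$ and all unit vectors $h\in V_j$. Then for $R>0$, with probability at least $1-4|\Gamma|w/R^2-32\alpha$,
\[
\|\zeta'_j\|_V\le R+2\sqrt{N_j}\Bigl(\sum_{i\in\Gamma}\frac{\|\zeta'_i-\zeta''_i\|_V^2}{N_i}\Bigr)^{1/2}\qquad\text{for all }j\in\Gamma.
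\]
\end{lemma}

\begin{proof}
The map $\Phi(z):=(1-R/\|z\|_V)_+\,z$ is the identity minus the projection onto a ball, and hence is $1$-Lipschitz. In the orthogonal sum of the spaces $V_j$ put
\[
x':=\bigl(\Phi(\zeta'_j)/\sqrt{N_j}\bigr)_{j\in\Gamma},\qquad e':=x'/\|x'\|,
\]
with $e':=0$ if $x'=0$. Define $x''$ and $e''$ likewise. By \eqref{covariance} for $e'\otimes e'$ and $e''\otimes e''$,
\[
\E\langle e',e''\rangle^2\le8\alpha+\widetilde\E\langle e',e''\rangle^2,
\]
where $\widetilde\E$ treats the two families as independent.

Let $c_j$ be the cosine of the angle between $\zeta'_j$ and $\zeta''_j$ if both norms exceed $R$, and let $c_j:=0$ otherwise. Then $|\langle e',e''\rangle|\le\sum_j|c_j|\,\|e'_j\|\,\|e''_j\|\le\max_j|c_j|$. Conditioning on $\zeta'_j$ gives $\widetilde\E c_j^2\le w/R^2$. Hence $\E\langle e',e''\rangle^2\le8\alpha+|\Gamma|w/R^2$, and by Markov's inequality $\langle e',e''\rangle\le1/2$ holds with the stated probability. On this event
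\[
\|x'-x''\|^2\ge\|x'\|^2-\|x'\|\,\|x''\|+\|x''\|^2\ge\tfrac34\|x'\|^2.
\]
So $(\|\zeta'_j\|_V-R)/\sqrt{N_j}\le\|x'\|\le2\|x'-x''\|$ for every $j$. The Lipschitz property of $\Phi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
Let $\zeta'_j$ and $\zeta''_j$ be the noise vectors of $D'$ and $D''$. The two families have the same distribution, and their mixing coefficient is at most $\alpha(\mathcal Z,\ell)$. The supremum in the definition of $\hat n$ equals $\|\zeta'_j-\zeta''_j\|_V^2$.

\textbf{Estimating the Mean of $1/\hat n$.}
Put $\Delta_{I,\nu}:=\langle\zeta'_j,h_{I,\nu}\rangle$ and $Q_j:=\|\zeta'_j\|_V^2/N_j=\sum_{I,\nu}\Delta_{I,\nu}^2$. It suffices to show that $\E\sup_jQ_j\le K/m$. Let $j_0$ be the last level with $N_{j_0}\le m$. For $j\le j_0$ write $Q_j=Q_j^-+Q_j^+$, where $Q_j^-$ collects the terms with $|\Delta_{I,\nu}|\le1/N_j$.

The function $h:=N_j\sum\Delta_{I,\nu}h_{I,\nu}$, with the sum restricted to these terms, satisfies $\|h\|_\infty\le K$ and $\|h\|_V^2=\langle\zeta'_j,h\rangle=N_jQ_j^-$. For $x\ge1$, inequality \eqref{net} with $\varepsilon^2=xN_j/m$ therefore shows that $Q_j^-\le Kx/m$ outside an event of probability $Ce^{-xN_j}$. Summing over $j$ and integrating over $x$ gives $\E\max_{j\le j_0}Q_j^-\le K/m$.

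Since $\E_Ph_{I,\nu}^2\le K/N_j$, inequality \eqref{bernstein} gives $\mu(|\Delta_{I,\nu}|\ge u)\le2Ce^{-mu/K}$ for $u\ge1/N_j$. The variable $|\Delta_{I,\nu}|\eins_{\{|\Delta_{I,\nu}|>1/N_j\}}$ then obeys this tail bound for all $u>0$, so its second moment is at most $K/m^2$. Hence $\sum_{j\le j_0}\E Q_j^+\le\sum_{j\le j_0}KN_j/m^2\le K/m$.

For $j>j_0$ we use $Q_j\le K\sum_I(D'_X(I)+P_X(I))^2$, where $D'_X$ is the marginal of $D'$ on $X$. This sum can only decrease when the partition is refined. At level $j_0$ it is at most $2Q_{j_0}+8\kappa/N_{j_0}$ by Bessel's inequality. As $N_{j_0}>2^{-d}m$, the first assertion of the theorem follows.

\textbf{Estimating the Variance in a Fixed Direction.}
Let $j\le J$, and let $h\in V_j$ be a unit vector. By \eqref{norms}, $\E_Ph^2\le2\kappa$ and $\|h\|_\infty^2\le Kn$. The set $S:=\{h^2>m\}$ has $P(S)\le2\kappa/m$. Integrating \eqref{bernstein} with $\sigma^2=2\kappa$ and $B=2\sqrt m$ shows that $\E_{D'}(h\eins_{S^c})$ has variance at most $K/m$. Applied to $\eins_S-P(S)$, the same inequality gives $\mu(D'(S)>K\ln n/m)\le Cn^{-2}$. Thus
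\[
\E\bigl(\E_{D'}(h\eins_S)\bigr)^2\le\E\bigl(D'(S)\,\E_{D'}h^2\bigr)\le\frac{K\ln n}m+\frac Kn.
\]
Altogether $\E\langle h,\zeta''_j\rangle^2=\E\langle h,\zeta'_j\rangle^2\le w:=K\ln n/m$.

\textbf{Applying the Selection Rule.}
Use Lemma \ref{lem:blocks} for each group $\Gamma$, with $R^2:=4\tau(J+1)w\le K\tau\ln^2n/m$. With the probability stated in the theorem, $\|\zeta'_j\|_V\le R+2\sqrt{N_j/\hat n}$ holds for all $j\le J$. By \eqref{deterministic} we then have
\[
\|f_{D',j}-f^*\|_2\le\beta_j+r_j/2,\qquad\beta_j:=\sqrt{\kappa A_j}+3\kappa R,\quad r_j:=12\kappa\sqrt{N_j/\hat n}.
\]
Fix $j\le J$ and let $u:=\max\{r_j,2\beta_j\}$. If $u\ge2$, then trivially $\|f_{D_n}-f^*\|_2\le u$. Otherwise $r_J\ge12>u$, and the first $i\ge j$ with $r_i\ge u$ satisfies $r_i\le2^{d/2}u$. Since $(\beta_k)$ is nonincreasing and $(r_k)$ is increasing, the entries $J,\dots,i$ are correct. By \eqref{select}, $\|f_{D_n}-f^*\|_2\le3\cdot2^{d/2}u$. This proves \eqref{oracle} with the minimum over $j\le J$. For $j>J$ the bound is trivial, because $N_j/\hat n\ge1$.
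\end{proof}

\subsection*{Proof of Theorem \ref{thm:individual} in Section \ref{sec:main}}

\begin{proof}
\textbf{A Pilot Estimator.}
For $n\ge2$ let $\bar f_n:=f_{D_n,j}$ with $j=\lceil\sqrt{\ln n}\,\rceil$. By \eqref{approx}, \eqref{tail} with $\varepsilon=n^{-a/4}$, and the Borel--Cantelli lemma, almost surely
\begin{align}\label{pilot}
\|\bar f_n-f^*\|_2\le1/\ln n\qquad\text{for all large }n.
\end{align}

\textbf{Validation in Hindsight.}
Enumerate all triples $(k,\theta,M)$ with $k,M\in\mathbb N$ and rational $\theta>0$. At time $n$, retain those of the first $n$ triples for which
\[
\|g^k_{D_l}-\bar f_n\|_2\le Ml^{-\theta/2}+1/\ln n\qquad\text{for all }l\le n.
\]
List the corresponding entries $(g^k_{D_n},Mn^{-\theta/2})$ in the order of the enumeration, and select $f_{D_n}$ from this list. If the list is empty, put $f_{D_n}:=g^1_{D_n}$.

Fix a trajectory on which \eqref{pilot} holds. Call a triple true if $\|g^k_{D_l}-f^*\|_2\le Ml^{-\theta/2}$ for all $l\ge1$. A true triple is retained for all large $n$, and its entry is correct. Any other triple violates the inequality at some fixed $l$ by a fixed positive amount, so it is discarded for all large $n$.

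If $\Ex(g^k_{D_n})=O(n^{-\theta})$, then $(k,\theta,M)$ is true for some $M$. Only finitely many triples precede it. So for large $n$ it is retained, and all retained triples before it are true. By \eqref{select}, $\|f_{D_n}-f^*\|_2\le3Mn^{-\theta/2}$.

\textbf{Choice of the Candidates.}
To obtain \eqref{individual}, take the methods $f_{D_n,j}$ with $j=\lceil u\log_2n\rceil$, for all rational $u>0$. If $u\le a/(2t+d)$, then $\varepsilon=n^{-ut}$ satisfies $N_j\le2^dn^{ud}\le2^d\neff\varepsilon^2$. By \eqref{approx}, \eqref{tail} and the Borel--Cantelli lemma, this candidate has excess risk $O(n^{-2ut})$ almost surely. Finally let $u$ increase to $a/(2t+d)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp} in Section \ref{sec:main}}

\begin{proof}
\textbf{The Common Construction.}
Start from $\mathcal Z(0,\emptyset)$. At stage $k\ge1$ we choose a pair $(t'_k,a'_k)$ and then a sample size $n_k>n_{k-1}$, as specified below. We apply Lemma \ref{lem:choice} to the current process with
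\[
n=n_k,\qquad j_k:=j(t'_k,a'_k,n_k),\qquad\delta_k:=2^{-k}\delta(t'_k,a'_k,n_k),
\]
and continue with the process it provides. We call the stage a signal stage in case (S) and a drift stage in case (D). The lemma applies because $\sum_k\delta_k\le1/4$.

By \eqref{parameters} we can take each $n_k$, $k\ge2$, so large that $\delta_k\le\delta_{k-1}/(16n_{k-1})$. Then $\sum_{i>k}\delta_i\le\delta_k/(8n_k)$. Let $\mathcal Z$ be the process that contains the signals and drifts of all stages. Realize it and the process of stage $k$ through \eqref{process}, with the same $X_i$, $W_i$ and common drifts. Their first $n_k$ observations differ with probability at most $\delta_k/16\le1/64$, and their regression functions differ by at most $\delta_k/8$. So $\mathcal Z$ satisfies $\mu(\|f_{D_{n_k}}-f^*\|_2\ge\delta_k/8)\ge1/3$, and hence
\begin{align}\label{stage}
\mu\Bigl(\Ex(f_{D_{n_k}})\ge K_2^{-1}4^{-k}n_k^{-\rho(t'_k,a'_k)}\Bigr)\ge1/3\qquad\text{for all }k,
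\end{align}
where $K_2$ depends only on $d$ and $q$. Moreover, by \eqref{parameters} and Proposition \ref{prop:drift}, we have $\mathcal Z\in\mathcal P(t,a)$ whenever $t\le t'_k$ at all signal stages and $a\le a'_k$ at all drift stages.

\textbf{Choices for Part (i).}
Let $(t_0,a_0):=(q,1)$ and $0<\theta_0<\rho(q,1)$. Suppose that $\theta_{k-1}<\rho(t_{k-1},a_{k-1})$. Choose $t'_k<t_{k-1}$ and $a'_k<a_{k-1}$ so close to these bounds that $\rho(t'_k,a'_k)>\theta_{k-1}$. Then choose $\theta_k$ with
\[
\rho(t'_k,a'_k)<\theta_k<\min\{\rho(t'_k,a_{k-1}),\ \rho(t_{k-1},a'_k)\}.
\]
Since $\xi_n\to0$, we can take $n_k$ so large that the threshold in \eqref{stage} is at least $n_k^{-\theta_k+\xi_{n_k}}$. Put $(t_k,a_k):=(t'_k,a_{k-1})$ after a signal stage and $(t_k,a_k):=(t_{k-1},a'_k)$ after a drift stage. In both cases $\theta_k<\rho(t_k,a_k)$, so the induction continues.

The pairs $(t_k,a_k)$ decrease to a limit $(t,a)$, while the $\theta_k$ increase. Hence $\rho(t,a)\ge\theta_k>0$ for all $k$, and in particular $t,a>0$. We conclude that $\mathcal Z\in\mathcal P(t,a)$, and \eqref{stage} gives (i).

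\textbf{Choices for Part (ii).}
Take $(t'_k,a'_k):=(q/2,1/2)$ for all $k$, and require $n_k\ge4^{k^2}$ and $\sum_{i<k}n_i\le n_k^{1/4}/2$. The threshold in \eqref{stage} is then $n_k^{-\rho(q/2,1/2)-o(1)}$. Let $\neff$ be given by Proposition \ref{prop:drift}. Then $\neff\ge\sqrt n$. The monotonicity assertions hold because $v(n)$ is nonincreasing and $nv(n)$ is nondecreasing.

At a signal stage no drift is added, so
\[
v(n_k)\le\sum_{i<k}\frac{n_i}{n_k}+\sum_{i>k}\delta_i\le n_k^{-3/4}.
\]
If there are infinitely many signal stages, take $t=q/2$. Along these stages $\neff^{-2t/(2t+d)}\le n_k^{-\rho(q/2,3/4)}$. Otherwise $f^*$ is a finite sum of smooth functions, and we take $t=q$. Then $\neff^{-2t/(2t+d)}\le n_k^{-\rho(q,1/2)}$ at every stage. Both exponents are strictly larger than $\rho(q/2,1/2)$, which proves (ii).
\end{proof}

\end{document}
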